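\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{remark}[dfn]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}

\title{The Exact Oracle Complexity of Higher-Order Methods for Generalized Inverse Mixed Variational Inequalities under a Strong Minty Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact minimax error of methods that make $N$ oracle calls of order $p$, each returning derivatives up to order $p-1$, on variational inequalities with Lipschitz $(p-1)$st derivatives and a strong Minty condition. The dimension is finite but arbitrary. The constraint set and the nonsmooth term are accessed through explicit or implicit proximal steps, whose number may be any constant independent of the dimension. In this model the minimax distance to the solution is the value of a geometric program in $N+1$ variables, and neither randomization nor parallel calls lower it. This holds for generalized inverse mixed variational inequalities when $p\ge2$, and for mixed and inverse mixed variational inequalities when $p\ge1$. For $p=1$ the optimal linear rate is $2L/(\mu+\sqrt{\mu^2+4L^2})$, and a two-step recurrence attains it. For $p\ge2$ we obtain the optimal number of calls with its sharp leading constant.
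\end{abstract}

\section{Introduction}
\subsection{Background on Inverse Variational Inequalities and Higher-Order Methods}

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, closed and convex, and $h:\Omega\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Given $F,g:H\to H$, the \textbf{generalized inverse mixed variational inequality (GIMVI)} asks for $w^*\in H$ with $F(w^*)\in\Omega$ and
\begin{equation}\label{gimvi}
\langle g(w^*),v-F(w^*)\rangle+h(v)-h(F(w^*))\ge0\qquad\forall v\in\Omega .
\end{equation}
The case $F=I$ is the \textbf{mixed variational inequality}, and the case $g=I$ is the \textbf{inverse mixed variational inequality}. For $\gamma>0$, the solutions of \eqref{gimvi} are the zeros of the residual
\[
\Psi(w)=F(w)-P_\Omega^{\gamma h}\big(F(w)-\gamma g(w)\big),
\]
where $P_\Omega^{\gamma h}$ is the generalized projection.

Nam \cite{Nam} studies the system $w^{(3)}+a_2w^{(2)}+a_1w^{(1)}+a_0\Psi(w)=0$ and its discretization, with the aim of converging faster than systems of order two. The convergence proofs there rest on two properties of $\Psi$: Lipschitz continuity, and an inequality
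\begin{equation}\label{minty}
\langle\Psi(w),w-w^*\rangle\ge\mu\|w-w^*\|^2\qquad\forall w\in H .
\end{equation}
An inequality of this kind is called a \textbf{strong Minty condition}. It is strong monotonicity with one of the two points fixed at the solution.

This raises the question of how much a higher order can gain under such a condition. The rate of a differential equation can be changed at will by rescaling time, so the comparison has to be made per evaluation of the operators. The word ``order'' then has two meanings: the number of past iterates in the recurrence, and the number of derivatives obtained in one evaluation. We address both by computing the smallest error that any method can guarantee.

\subsection{Some Historical Aspects}

Third-order dynamics were introduced for convex minimization by Attouch, Chbani and Riahi \cite{ACR}, and for monotone inclusions by Hai and Vuong \cite{HV}. Among discrete methods for an $L$-Lipschitz operator $g$, the closest to ours is
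\begin{equation}\label{oe}
w_{k+1}=P_\Omega^{\eta h}\big(w_k-\eta g(w_k)-\eta'(g(w_k)-g(w_{k-1}))\big),
\end{equation}
which goes back to Popov \cite{Popov} and to Malitsky and Tam \cite{MT}. Kotsalis, Lan and Li \cite{KLL} proved that under a strong Minty condition it reduces the distance to the solution at the rate $(1+\mu/L)^{-1/2}$. Lower bounds from strongly monotone affine problems have the form $1-O(\mu/L)$, with a different constant \cite{Azizian}.

Methods of order $p\ge2$ replace the operator by its Taylor polynomial of degree $p-1$ and solve an auxiliary variational inequality at each step \cite{MS,ABJS,JM,LJ}. For strongly convex--concave saddle point problems with initial distance $R$, Jiang and Mokhtari \cite{JM} obtain accuracy $\varepsilon$ in
\[
O\big((LR^{p-1}/\mu)^{2/(p+1)}+\log\log(1/\varepsilon)\big)
\]
steps. The lower bounds with exponent $2/(p+1)$ in \cite{ABJS,LJ} concern monotone problems and restricted families of methods. For monotone operators, the optimal exponent for the residual has since been found to be $2/(3p-1)$ \cite{Zhang}; see also \cite{JY}. A $\log\log$ lower bound is known for second-order convex minimization \cite{ASS}.

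Exact minimax values, as opposed to orders of magnitude, are known for first-order methods in smooth convex minimization \cite{Drori,DT} and for fixed points of nonexpansive and contractive maps \cite{PR}. For fixed points, Jang and Ryu \cite{JR} showed that derivatives give no acceleration. We know of no earlier exact value for a class of variational inequalities on which derivatives do accelerate convergence.

\subsection{Our Contributions}

Fix an integer $p\ge1$ and constants $L,\mu,R>0$. Put $\omega(t)=Lt^p/(p!\,\mu)$ and
\begin{equation}\label{EN}
E_N=\max\Big\{a_{N+1}:\ a\in(0,\infty)^{N+1},\ \sum_{j=1}^{N+1}a_j^2\le R^2,\ \sum_{j>k}a_j^2\le\omega(a_k)\,a_{k+1}\ \ (1\le k\le N)\Big\}.
\end{equation}
We consider problems with smoothness constant $L$ of order $p$, strong Minty modulus $\mu$ and initial distance at most $R$ (Assumptions \ref{aG}--\ref{aI}). The dimension is finite but arbitrary, and $\Omega,h$ are accessed by proximal steps (Definition \ref{method}). Our results are the following.

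\begin{itemize}
\item The minimax error after $N$ calls of order $p$ is exactly $E_N$. This holds for the GIMVI when $p\ge2$, and for mixed and inverse mixed problems when $p\ge1$. The lower bound covers randomized methods with $N$ rounds of parallel calls and makes no span assumption (Corollary \ref{main}).
\item For $p=1$ we have $\theta^NR\le E_N\le\theta^{N-1}R$, where $\theta=2L/(\mu+\sqrt{\mu^2+4L^2})$. A new choice of the constants in \eqref{oe} attains the rate $\theta$. On the mixed and inverse mixed classes, recurrences with a longer memory therefore cannot have a better rate.
\item For $p\ge2$, $\kappa=LR^{p-1}/(p!\,\mu)\ge1$ and $\varepsilon\le r_*/4$, where $r_*=(p!\,\mu/L)^{1/(p-1)}$, the optimal number of calls is
\[
\frac{p+1}{p-1}\,\kappa^{2/(p+1)}+\log_p\log\frac{r_*}{\varepsilon}+O(\log(1+\kappa)).
\]
In particular, the exponent $2/(3p-1)$ cannot be reached under a strong Minty condition.
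\item For mixed and inverse mixed problems, complete knowledge of $\Omega$ and $h$ leaves the minimax error unchanged when $p=1$. When $p\ge2$ it lowers the leading term above by a factor of at most four (Theorem \ref{known}).
\end{itemize}

These statements count oracle calls. For $p\ge2$ our method solves an auxiliary problem that may be nonmonotone, and we do not bound its arithmetic cost.

Our iteration has the form of the optimistic method of \cite{JM}, and its analysis tracks a ball containing the solution, as in \cite{BLS}. The new element is a step-size rule obtained from the value functions of \eqref{EN}. Their convexity makes the analysis lossless at every step. The hard operator is a chain of the type used in \cite{JR}, hidden by the robust zero-chain argument of \cite{CDHS}. To match the upper bound exactly, we add to it a repulsive linear term and design a feasible set whose projections do not reveal the chain.

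Section \ref{sec2} defines the problem classes and the oracle, and studies \eqref{EN}. Section \ref{sec3} presents the method. Section \ref{sec4} proves the lower bounds and evaluates $E_N$.

\section{Definitions and Preliminaries}\label{sec2}
\subsection{Generalized Projection Operators and Problem Classes}

Let $f$ equal $h$ on $\Omega$ and $+\infty$ elsewhere. Then
\[
P_\Omega^{\eta h}(z)=\prox_{\eta f}(z)=\arg\min_v\Big\{\eta f(v)+\tfrac12\|v-z\|^2\Big\}.
\]
We use the following standard facts \cite{BC}. One has $u=\prox_{\eta f}(z)$ if and only if $z-u\in\eta\,\partial f(u)$. The maps $\prox_{\eta f}$ and $2\prox_{\eta f}-I$ are nonexpansive. The point $\prox_{\eta f}(z)$ is continuous in $(\eta,z)\in(0,\infty)\times H$, and its distance to $z$ is nondecreasing in $\eta$.

For $G:H\to H$, let $\Lip_p(G)$ be the Lipschitz constant of $D^{p-1}G$ in the operator norm, with $D^0G=G$. Let $T_wG$ be the Taylor polynomial of $G$ of degree $p-1$ at $w$. Then
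\begin{equation}\label{taylor}
\|G(v)-T_wG(v)\|\le\Lip_p(G)\,\|v-w\|^p/p! .
\end{equation}

Each of the next three assumptions defines a class of problems. In each, $w_0$ is a given starting point and $w^*$ is a solution of \eqref{gimvi} with $\|w_0-w^*\|\le R$.

\begin{assumption}[GIMVI]\label{aG}
$\Lip_p(F+\gamma g)+\Lip_p(F-\gamma g)\le2L$, and \eqref{minty} holds.
\end{assumption}

\begin{assumption}[mixed problems]\label{aM}
$F=I$, $\Lip_p(g)\le L$, and $\langle g(w)+\xi,w-w^*\rangle\ge\mu\|w-w^*\|^2$ whenever $\xi\in\partial f(w)$.
\end{assumption}

\begin{assumption}[inverse mixed problems]\label{aI}
$g=I$, $\Lip_p(F)\le L$, and $\langle F(w)-v,w-w^*\rangle\ge\mu\|w-w^*\|^2$ whenever $-w\in\partial f(v)$.
\end{assumption}

The inequality in Assumption \ref{aM} holds if $g$ is $\mu$-strongly monotone, or if $h=0$ and $g$ is $\mu$-strongly pseudomonotone on $\Omega$.

\begin{remark}\label{dual}
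Put $\tilde f(w)=f^*(-w)$. The map $f\mapsto\tilde f$ is an involution, and
\[
\partial\tilde f(w)=\{-v:-w\in\partial f(v)\},\qquad \prox_{\eta\tilde f}(z)=z+\eta\prox_{f/\eta}(-z/\eta).
\]
Thus the inverse mixed problem with data $(F,f)$ is the mixed problem with operator $F$ and function $\tilde f$. Assumption \ref{aI} turns into Assumption \ref{aM}, and each proximal map is computed from the other. It is therefore enough to give proofs for Assumptions \ref{aG} and \ref{aM}.
\end{remark}

\begin{lem}\label{model}
Let $(G,f_0)$ be $(\Psi,0)$, $(g,f)$ or $(F,\tilde f)$ under Assumption \ref{aG}, \ref{aM} or \ref{aI}, respectively. Let $G_w$ be obtained from $G$ by replacing $F$ and $g$ with $T_wF$ and $T_wg$. Then
\begin{align}
\|G(v)-G_w(v)\|&\le\mu\,\omega(\|v-w\|)&&\forall v,w\in H,\label{m1}\\
\langle G(w)+\xi,w-w^*\rangle&\ge\mu\|w-w^*\|^2&&\forall\xi\in\partial f_0(w).\label{m2}
\end{align}
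\end{lem}

\begin{proof}
Only \eqref{m1} for $G=\Psi$ needs an argument. With the nonexpansive map $\mathcal R=2\prox_{\gamma f}-I$, we have
\[
\Psi=\tfrac12(F+\gamma g)-\tfrac12\,\mathcal R\circ(F-\gamma g).
\]
Apply \eqref{taylor} to $F+\gamma g$ and $F-\gamma g$.
\end{proof}

\subsection{Oracles and Methods}

\begin{dfn}\label{method}
Let $\dim H<\infty$. A method is given $H,w_0,\gamma,p,L,\mu,R$ and may make queries of two kinds.
\begin{enumerate}
\item A \emph{call} at any $w\in H$ returns the polynomials $T_wF$ and $T_wg$.
\item In a \emph{proximal step}, the method submits a nonempty compact convex set $\mathcal C\subset H$ and continuous maps $\alpha:\mathcal C\to H$, $\eta:\mathcal C\to(0,\infty)$ and $\beta:\mathcal C\times H\to\mathcal C$. It receives some solution $(v,u)$ of
\begin{equation}\label{implicit}
u=P_\Omega^{\eta(v)h}(\alpha(v)),\qquad v=\beta(v,u).
\end{equation}
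\end{enumerate}
The method has \emph{$N$ rounds} if its calls form $N$ batches, each submitted at once. Proximal steps may be made one after another before, between and after the rounds. The queries and the output $\hat w\in H$ depend measurably on the earlier answers and on a random seed.
\end{dfn}

System \eqref{implicit} is solvable by Brouwer's theorem. If $\mathcal C$ is a single point, the step is an ordinary, explicit evaluation of the generalized projection. The implicit form expresses the usual convention that a method of order $p$ can solve its auxiliary problems. If \eqref{implicit} has several solutions, the method has no control over which one is returned.

\begin{dfn}
The \emph{minimax error} $\mathcal E_N$ of a class is $\inf\sup\mathbb E\|\hat w-w^*\|$. The infimum is over methods with $N$ rounds whose total number of queries is bounded independently of $H$. The supremum is over all finite-dimensional problems of the class and all correct ways of answering the proximal steps.
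\end{dfn}

\subsection{A Geometric Program}

Call $a\in(0,\infty)^{n+1}$ an \emph{$n$-chain} if
\begin{equation}\label{chain}
\sum_{j>k}a_j^2\le\omega(a_k)\,a_{k+1}\qquad(1\le k\le n).
\end{equation}
These inequalities give $a_{k+1}\le\omega(a_k)$. Hence, for $r>0$, the $n$-chains with $a_{n+1}\ge r$ have entries bounded away from zero and form a closed set. Every sufficiently fast decreasing sequence is a chain, so the maximum in \eqref{EN} exists and is positive. Deleting the first entry of a chain shows that $E_{N+1}\le E_N$.

Fix $r>0$. For $t\ge0$ define
\[
\Lambda_n(t)=\min\{\|a\|^2:\ a\text{ is an $n$-chain},\ a_1=t,\ a_{n+1}\ge r\},
\]
with $\min\emptyset=+\infty$. Thus $\Lambda_0(t)=t^2$ for $t\ge r$, and $\Lambda_0(t)=+\infty$ for $t<r$. Splitting off the first entry gives
\begin{equation}\label{bellman}
\Lambda_{n+1}(t)=t^2+\min\{\Lambda_n(b):\ \Lambda_n(b)\le\omega(t)\,b\}.
\end{equation}

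\begin{lem}\label{convex}
$\Lambda_n$ is proper, lower semicontinuous and convex, and $\Lambda_n(t)-t^2$ is nonnegative and nonincreasing.
\end{lem}

\begin{proof}
A chain ending at $r$ can be built backwards, so $\Lambda_n$ is proper. Lower semicontinuity follows from the closedness noted above and the coercivity of $\|a\|^2$. Increasing $a_1$ preserves all constraints, which proves the last assertion.

Let $a,a'$ be $n$-chains with last entries at least $r$, and let $0<s<1$. By H\"older's inequality, $a_j''=a_j^s(a_j')^{1-s}$ defines another such chain. Increase its first entry to $sa_1+(1-s)a_1'$. Each entry of the resulting chain is at most $sa_j+(1-s)a_j'$, so its squared norm is at most $s\|a\|^2+(1-s)\|a'\|^2$. This proves convexity.
\end{proof}

The next lemma supplies the step sizes.

\begin{lem}\label{select}
Let $\ell$ be an affine function with $\ell(t)<\Lambda_{n+1}(t)$ for all $t\ge0$. Put $X(t)=\ell(t)-t^2$ and
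\[
J(t)=\big\{\lambda\in[0,1]:\ (1-\lambda)X(t)+\lambda\,\omega(t)\,b<\Lambda_n(b)\ \ \forall b\ge0\big\}.
\]
Then $J(t)$ is an interval of positive length. Its midpoint $\lambda(t)\in(0,1)$ is continuous in $t\ge0$, and $(1+t)^{p-1}\lambda(t)/(1-\lambda(t))$ is bounded.
\end{lem}

\begin{proof}
If $\Lambda_n(b)\le\omega(t)b$, then \eqref{bellman} gives $\Lambda_n(b)\ge\Lambda_{n+1}(t)-t^2>X(t)$. Hence
\begin{equation}\label{alt}
\Lambda_n(b)>\min\{X(t),\omega(t)b\}\qquad\forall b\ge0 .
\end{equation}
Define
\[
\Gamma(\lambda,t)=\min_{b\ge0}\big[\Lambda_n(b)-(1-\lambda)X(t)-\lambda\omega(t)b\big]=-\Lambda_n^*(\lambda\omega(t))-(1-\lambda)X(t).
\]
Since $\Lambda_n(b)\ge b^2$, the minimum is attained and the conjugate $\Lambda_n^*$ is finite. So $\Gamma$ is continuous and concave in $\lambda$, and $J(t)=\{\lambda\in[0,1]:\Gamma(\lambda,t)>0\}$. The bracket is affine in $\lambda$. By Lemma \ref{convex} it is convex and lower semicontinuous in $b$. The minimax theorem therefore gives
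\[
\max_{\lambda\in[0,1]}\Gamma(\lambda,t)=\inf_{b\ge0}\big[\Lambda_n(b)-\min\{X(t),\omega(t)b\}\big].
\]
This infimum is attained, so it is positive by \eqref{alt}. Thus $J(t)$ is an interval of positive length.

By concavity, $\Gamma(\cdot,t)$ is negative outside the closure of $J(t)$. Strict signs of $\Gamma$ persist under small changes of $t$. Hence both endpoints of $J(t)$ are continuous in $t$.

For large $t$ we have $X(t)<0$, so $0\in J(t)$ and $\lambda(t)\le1/2$. Taking $b=t$ in the definition of $J(t)$ gives $\lambda(t)\omega(t)t\le\Lambda_n(t)+|X(t)|=O(t^2)$. Therefore $\lambda(t)=O(t^{1-p})$, and the last assertion follows.
\end{proof}

\section{Discrete Time Dynamical System}\label{sec3}

Let $G,G_w,f_0$ be as in Lemma \ref{model}. Starting from $w_0$, $y_0=0$ and $\sigma_0=R^2$, consider the system
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
w_{k+1}&=\prox_{\eta_kf_0}\big(w_k-y_k-\eta_kG_{w_k}(w_{k+1})\big),\\
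y_{k+1}&=\frac{\lambda_k}{2\mu}\big(G(w_{k+1})-G_{w_k}(w_{k+1})\big),\\
\sigma_{k+1}&=(1-\lambda_k)\big(\ell_k(t_k)-t_k^2\big),
\end{aligned}
\right.
\end{equation}
where $\lambda_k\in(0,1)$ and
\[
\eta_k=\frac{\lambda_k}{2\mu(1-\lambda_k)},\qquad t_k=\|w_{k+1}-w_k\|,\qquad \ell_k(t)=\sigma_k+2\|y_k\|\,t .
\]

\subsection{Global Error Bound}

\begin{lem}\label{energy}
In any Hilbert space and for any $\lambda_k\in(0,1)$, a solution of \eqref{scheme} satisfies
\begin{equation}\label{inv}
\|w_k-w^*\|^2\le\sigma_k+2\langle y_k,w_k-w^*\rangle,\qquad 2\|y_{k+1}\|\le\lambda_k\,\omega(t_k).
\end{equation}
\end{lem}

\begin{proof}
The second inequality is \eqref{m1}. The first holds for $k=0$. Suppose it holds for $k$, and put
\[
x=w_{k+1}-w^*,\qquad d=w_{k+1}-w_k,\qquad e=G(w_{k+1})-G_{w_k}(w_{k+1}).
\]
Substituting $w_k-w^*=x-d$ gives
\[
\|x\|^2-2\langle d+y_k,x\rangle\le\sigma_k-2\langle y_k,d\rangle-t_k^2\le\ell_k(t_k)-t_k^2 .
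\]
By the first line of \eqref{scheme}, $-(d+y_k)=\eta_k(G(w_{k+1})+\xi-e)$ for some $\xi\in\partial f_0(w_{k+1})$. Hence \eqref{m2} yields
\[
(1+2\mu\eta_k)\|x\|^2\le\ell_k(t_k)-t_k^2+2\eta_k\langle e,x\rangle .
\]
Multiplying by $1-\lambda_k=(1+2\mu\eta_k)^{-1}$ gives the inequality for $k+1$.
\end{proof}

\begin{thm}\label{upper}
Let $p\ge1$ and $\dim H<\infty$, and let one of Assumptions \ref{aG}--\ref{aI} hold. Fix $N\ge1$ and $r>E_N$. For $0\le k<N$, set $\lambda_k=\lambda(t_k)$ in \eqref{scheme}, where $\lambda(\cdot)$ is given by Lemma \ref{select} with $\ell=\ell_k$ and $n=N-k-1$. Then $w_N$ can be computed with $N$ calls and at most $2N$ proximal steps. Whichever solutions these steps return,
\[
\|w_N-w^*\|<r .
\]
\end{thm}

\begin{proof}
We show by induction that the iteration is well defined and that
\begin{equation}\label{below}
\ell_k(t)<\Lambda_{N-k}(t)\qquad\forall t\ge0 .
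\end{equation}
For $k=0$ we have $\ell_0\equiv R^2$, and \eqref{below} says that no $N$-chain of norm at most $R$ has last entry at least $r$. This holds because $r>E_N$.

Assume \eqref{below} for some $k<N$, so that Lemma \ref{select} applies. Put $c=w_k-y_k$, and let $\eta(v)=\lambda(t)/(2\mu(1-\lambda(t)))$ with $t=\|v-w_k\|$. The first line of \eqref{scheme} asks for a fixed point of the continuous map
\[
\Phi(v)=\prox_{\eta(v)f_0}\big(c-\eta(v)G_{w_k}(v)\big).
\]
We have $\|G_{w_k}(v)\|=O((1+t)^{p-1})$. By Lemma \ref{select}, $\eta(v)$ and $\eta(v)\|G_{w_k}(v)\|$ are therefore bounded, say by $\bar\eta$ and $B$. The range of $\Phi$ lies in the ball $\mathcal C$ with center $c$ and radius $B+\|\prox_{\bar\eta f_0}(c)-c\|$, so a fixed point exists.

Such a radius is found with one explicit proximal step. Under Assumption \ref{aG}, this is the step that evaluates $\Psi(w_k)$. The equation $v=\Phi(v)=P_{\mathcal C}(\Phi(v))$ contains one generalized projection, so it has the form \eqref{implicit} and takes one more proximal step.

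Since $\lambda_k\in J(t_k)$, Lemma \ref{energy} gives, for all $b\ge0$,
\[
\ell_{k+1}(b)\le(1-\lambda_k)\big(\ell_k(t_k)-t_k^2\big)+\lambda_k\omega(t_k)\,b<\Lambda_{N-k-1}(b).
\]
This completes the induction.

Finally, let $t=\|w_N-w^*\|$. By \eqref{inv} and \eqref{below}, $t^2\le\ell_N(t)<\Lambda_0(t)$, which forces $t<r$. The calls are made at $w_0,\dots,w_{N-1}$, since $y_N$ is needed only in the analysis.
\end{proof}

\subsection{On the Selection of Parameter Values}

The rule in Theorem \ref{upper} uses only the functions of one variable generated by \eqref{bellman}. For $p=1$ the system is explicit once $\lambda_k$ is fixed, and constant parameters suffice for the optimal rate. Let
\begin{equation}\label{theta}
\theta=\frac{2L}{\mu+\sqrt{\mu^2+4L^2}},\qquad\text{so that}\qquad 1-\theta^2=\frac{\mu}{L}\,\theta .
\end{equation}

\begin{thm}\label{const}
Let $p=1$, let $H$ be any Hilbert space, and let one of Assumptions \ref{aG}--\ref{aI} hold. Put $\eta=1/(2\theta L)$, $w_{-1}=w_0$ and
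\begin{equation}\label{twostep}
y_k=\theta^2\eta\big(G(w_k)-G(w_{k-1})\big),\qquad w_{k+1}=\prox_{\eta f_0}\big(w_k-y_k-\eta G(w_k)\big).
\end{equation}
Then, for all $k\ge0$,
\[
\|w_k-y_k-w^*\|\le\theta^kR,\qquad \|w_k-w^*\|\le\sqrt2\,\theta^kR .
\]
\end{thm}

\begin{proof}
By \eqref{theta}, this is \eqref{scheme} with $\lambda_k=1-\theta^2$. Lemma \ref{energy} gives $2\|y_{k+1}\|\le\theta t_k$. Hence
\[
\sigma_{k+1}+2\|y_{k+1}\|^2\le\theta^2\big(\sigma_k+2\|y_k\|t_k-\tfrac12t_k^2\big)\le\theta^2\big(\sigma_k+2\|y_k\|^2\big),
\]
and so $\sigma_k+2\|y_k\|^2\le\theta^{2k}R^2$. The first inequality in \eqref{inv} implies both $\|w_k-y_k-w^*\|^2\le\sigma_k+\|y_k\|^2$ and $\frac12\|w_k-w^*\|^2\le\sigma_k+2\|y_k\|^2$.
\end{proof}

\section{Lower Bounds for Arbitrary Methods}\label{sec4}
\subsection{The Exact Minimax Error}

\begin{thm}\label{lower}
Consider Assumption \ref{aG} with $p\ge2$, or Assumption \ref{aM} or \ref{aI} with $p\ge1$. Let $N\ge1$ and $0<r<E_N$. There is a constant $C$, independent of $m$ and $d$, with the following property. For every randomized method on $\R^{(N+1)d}$ with $N$ rounds and at most $m\ge1$ queries, there are a problem of the class and correct answers to the proximal steps such that
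\[
\mathbb P\big(\|\hat w-w^*\|\le r\big)\le Cm/d .
\]
Under Assumptions \ref{aG} and \ref{aM} one can take $h=0$ and $\Omega$ compact.
\end{thm}

\begin{proof}
Steps 1--4 treat Assumption \ref{aM}. No constant below depends on $d$, on $m$ or on the random vectors $e_j$ introduced in Step 2.

\medskip\noindent\emph{Step 1: an inequality on a box.}
Take a maximizer $a$ in \eqref{EN} and decrease $a_{N+1}$ slightly, keeping $a_{N+1}>r$. All inequalities \eqref{chain} become strict; for $k=N$, note that \eqref{chain} reads $a_{N+1}\le\omega(a_N)$. Hence there are $L'<L$, $\mu'>\mu$ and a large number $a_0$ such that
\begin{equation}\label{slack}
\frac{L'}{p!}\,a_k^pa_{k+1}\ge\mu'\sum_{j>k}a_j^2\qquad(0\le k\le N).
\end{equation}
Let $Q=\prod_{j=1}^{N+1}[0,a_j]$, and set $x_0=a_0$ for $x\in Q$. We claim that there is $K\ge0$, with $K=0$ if $p=1$, such that
\begin{equation}\label{box}
\sum_{j=1}^{N+1}\Big(\frac{L'}{p!}\,x_{j-1}^p+Kx_j\Big)(a_j-x_j)\ge\mu'\sum_{j=1}^{N+1}a_j(a_j-x_j)\qquad\forall x\in Q .
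\end{equation}
For $p=1$ and $K=0$, the difference of the two sides is affine in each variable. For $p\ge2$, the terms with $K$ add $-2K$ to each pure second derivative, so for large $K$ the difference is concave in each variable on $Q$. In both cases it suffices to check the vertices of $Q$.

At $x=a$ both sides vanish. At any other vertex, let $k+1$ be the first index with $x_{k+1}=0$. The left side is at least $L'a_k^pa_{k+1}/p!$, and the right side is at most $\mu'\sum_{j>k}a_j^2$. So \eqref{box} follows from \eqref{slack}.

\medskip\noindent\emph{Step 2: the operator.}
Let $H=(\R^d)^{N+1}$. Choose $e_1,\dots,e_{N+1}$ independently, with $e_j$ uniform among the $d$ coordinate vectors of the $j$th factor. For every fixed $z\in H$ and $t>0$,
\begin{equation}\label{hit}
\mathbb P\big(\langle z,e_j\rangle\ge t\big)\le\frac{\|z\|^2}{t^2d}.
\end{equation}
Set $w_0=0$ and $w^*=\sum_{j=1}^{N+1}a_je_j$, so that $\|w^*\|\le R$. For a small $\tau>0$ put
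\[
g^\circ(w)=\frac{L'}{p!}\sum_{j=1}^N\big(\langle w,e_j\rangle-\tau\big)_+^p\,e_{j+1}.
\]
The $e_j$ are orthonormal, so $\Lip_p(g^\circ)\le L'$. Since $g^\circ$ vanishes near $0$, we also have $\|D^{p-i}g^\circ(w)\|\le L'\|w\|^i$ for $1\le i\le p$.

To handle calls of very large norm, we cut $g^\circ$ off slowly. Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\delta<1$ let
\[
\chi(w)=\chi_0\Big(\delta\log\frac{\|w\|}{2R}\Big),\qquad\chi(0)=1 .
\]
Then $\chi(w)=1$ for $\|w\|\le2R$ and $\chi(w)=0$ for $\|w\|\ge\bar R:=2R\exp(1/\delta)$. Moreover $\|D^i\chi(w)\|\le C_i\delta\|w\|^{-i}$ for $i\ge1$. Leibniz's rule, applied almost everywhere, gives $\Lip_p(\chi g^\circ)\le L'(1+O(\delta))$, uniformly in $\tau$. Fix $\delta$ so that this is at most $L$, and define
\begin{equation}\label{hard}
g(w)=-Kw-\frac{L'}{p!}\,a_0^p\,e_1-\chi(w)\,g^\circ(w).
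\end{equation}
Then $\Lip_p(g)\le L$, because the linear term is absent for $p=1$ and does not affect $\Lip_p$ for $p\ge2$. Also, $g$ is Lipschitz continuous with constant $L_g=K+L\bar R^{p-1}$.

\medskip\noindent\emph{Step 3: the feasible set.}
Let $\mathbb B$ be the closed unit ball. Take $h=0$ and the Minkowski sum
\[
\Omega=\sum_{j=1}^{N+1}a_j\conv\big(\{e_j\}\cup\tau\mathbb B\big).
\]
Every $w\in\Omega$ can be written as
\[
w=\sum_jx_je_j+z,\qquad x\in Q,\qquad\|z\|\le\tau S,\qquad S:=\sum_j(a_j-x_j).
\]
For small $\tau$ we have $\chi=1$ on $\Omega$. Then $g(w)$ differs by $O(\tau)$ from $-\sum_j(L'x_{j-1}^p/p!+Kx_j)e_j$, and $\|w-w^*\|\le(1+\tau)S$. Put $A=\sum_ja_j(a_j-x_j)$. By \eqref{box},
\[
\langle g(w),w-w^*\rangle\ge\mu'A-O(\tau)S,\qquad\|w-w^*\|^2\le A+O(\tau)S .
\]
Since $A\ge S\min_ja_j$, we can fix $\tau$ so small that, with $\mu''=(\mu+\mu')/2$,
\begin{equation}\label{strongminty}
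\langle g(w),w-w^*\rangle\ge\mu''\|w-w^*\|^2\qquad\forall w\in\Omega .
\end{equation}
Letting $w\to w^*$ along segments in $\Omega$ shows that $w^*$ is a solution. A normal vector $\xi$ to $\Omega$ at $w$ satisfies $\langle\xi,w-w^*\rangle\ge0$. So Assumption \ref{aM} holds for every choice of the $e_j$.

\medskip\noindent\emph{Step 4: each round reveals one vector.}
Let $g_k$ be \eqref{hard} with the sum in $g^\circ$ restricted to $j<k$. Let $\Omega_k\subset\Omega$ be obtained by replacing the summands with $j>k$ by $a_j\tau\mathbb B$. Both depend only on $e_1,\dots,e_k$.

Consider a simulated run of the method. The calls of round $k$ are answered using $g_k$. A proximal step made after $k$ completed rounds is answered by the lexicographically first solution of \eqref{implicit} for the set $\Omega_k$. We bound the probability that an answer is incorrect for $(g,\Omega)$.

A call point $w$ of round $k$ is independent of $e_k,\dots,e_{N+1}$. If $\|w\|>\bar R$, or if $\langle w,e_j\rangle<\tau$ for all $j\ge k$, then $g=g_k$ near $w$. By \eqref{hit}, the answer is incorrect with probability at most $(N+1)\bar R^2/(\tau^2d)$.

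Now let $(v,u)$ be the answer to a proximal step after $k$ rounds. The vector $\xi=\alpha(v)-u$ is normal to $\Omega_k$ at $u$ and is independent of $e_{k+1},\dots,e_{N+1}$. The support function of $\Omega$ at $\xi$ is
\[
\sum_ja_j\max\{\langle\xi,e_j\rangle,\ \tau\|\xi\|\}.
\]
If $\langle\xi,e_j\rangle\le\tau\|\xi\|$ for all $j>k$, this equals the support function of $\Omega_k$ at $\xi$, which is $\langle\xi,u\rangle$. Then $u=P_\Omega(\alpha(v))$, and the answer is correct. By \eqref{hit}, it is incorrect with probability at most $(N+1)/(\tau^2d)$.

In the actual run, answer each proximal step by the same rule when the result is correct, and by the lexicographically first correct solution otherwise. The two runs coincide with probability $1-O(m/d)$. The simulated output $\hat w$ is independent of $e_{N+1}$. The inequality $\|\hat w-w^*\|\le r$ requires $\|\hat w\|\le2R$ and $\langle\hat w,e_{N+1}\rangle\ge a_{N+1}-r>0$, which has probability $O(1/d)$ by \eqref{hit}. Averaged over the $e_j$, the probability of success is thus at most $Cm/d$. Some fixed choice of the $e_j$ satisfies the same bound.

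\medskip\noindent\emph{Step 5: the other two classes.}
Assumption \ref{aI} follows from Remark \ref{dual}. For Assumption \ref{aG} with $p\ge2$, consider \eqref{gimvi} with operators $K'I$ and $g/\gamma$, set $K'\Omega$ and $h=0$, where $K'$ is large. The smoothness condition holds because $\Lip_p(K'I\pm g)\le L$. The residual is
\[
\Psi(w)=K'(w-u),\qquad u=P_\Omega\big(w-g(w)/K'\big),
\]
and it vanishes at $w^*$. The projection inequality gives $\langle\Psi(w)-g(w),u-w^*\rangle\ge0$. With \eqref{strongminty} at $u$, we obtain
\[
\langle\Psi(w),w-w^*\rangle\ge K'\|w-u\|^2+\mu''\|u-w^*\|^2-L_g\|w-u\|\,\|u-w^*\| .
\]
Since $\mu''>\mu$, for large $K'$ the right side is at least $\mu(\|w-u\|+\|u-w^*\|)^2$. So \eqref{minty} holds. Queries to this problem are rescaled queries to $(g,\Omega)$, and Step 4 applies.
\end{proof}

Combining Theorem \ref{upper} with Theorem \ref{lower} as $d\to\infty$ gives the main result.

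\begin{cor}\label{main}
Under Assumption \ref{aG} with $p\ge2$, and under Assumption \ref{aM} or \ref{aI} with $p\ge1$,
\[
\mathcal E_N=E_N\qquad\text{for all }N\ge1\text{ and }L,\mu,R>0 .
\]
The infimum defining $\mathcal E_N$ is unchanged if it is restricted to deterministic methods with one call per round.
\end{cor}

The proof above hides the set $\Omega$ as well as the operator. The next theorem limits what a method gains by knowing that set.

\begin{thm}\label{known}
Consider Assumption \ref{aM} or \ref{aI}, and suppose that the method is given $\Omega$ and $h$ completely. For $p=1$ the minimax error is still $E_N$. For $p\ge2$ it is at least the value of \eqref{EN} with $L$ replaced by $2^{-p-1}L$.
\end{thm}

\begin{proof}
We first obtain \eqref{box} with $K=0$. For $p=1$ this is Step 1 above. For $p\ge2$, start from a maximizer for the constant $2^{-p-1}L$, so that \eqref{slack} holds with an additional factor $2^{-p-1}$ on its left side. Given $x\in Q$, let $k\le N+1$ be the largest index such that $x_j\ge a_j/2$ for all $j\le k$. For $1\le j\le k$ we have $L'x_{j-1}^p/p!\ge\mu'a_j$, so the $j$th term on the left of \eqref{box} dominates the $j$th term on the right. If $k\le N$, the next term on the left is at least
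\[
2^{-p-1}\frac{L'}{p!}\,a_k^pa_{k+1}\ge\mu'\sum_{j>k}a_j^2,
\]
which dominates all remaining terms on the right.

Now take $g$ from \eqref{hard} with $K=0$, and let
\[
\Omega=\prod_{j=1}^{N+1}\Big\{z\in\R^d:\ z\ge0,\ \sum_iz_i\le a_j\Big\},\qquad h(w)=\frac\mu2\|w\|^2 .
\]
These data do not depend on the $e_j$, and $\chi=1$ on $\Omega$. For $w\in\Omega$, the numbers $x_j=\langle w,e_j\rangle$ form a point of $Q$. With $A$ and $S$ as in Step 3 and $\tau$ small,
\[
\langle g(w)+\mu w,w-w^*\rangle-\mu\|w-w^*\|^2=\langle g(w)+\mu w^*,w-w^*\rangle\ge(\mu'-\mu)A-O(\tau)S\ge0 .
\]
So Assumption \ref{aM} holds, and the argument of Step 4 applies with calls as the only queries.
\end{proof}

\subsection{Evaluation of the Minimax Error}

Let $N(\varepsilon)=\min\{N:E_N<\varepsilon\}$. In the setting of Corollary \ref{main}, this is the least number of calls for which the worst-case error can be made smaller than $\varepsilon$.

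\begin{thm}\label{value}
\begin{enumerate}
\item[(i)] If $p=1$, then $\theta^NR\le E_N\le\theta^{N-1}R$ for all $N\ge1$.
\item[(ii)] Let $p\ge2$, $r_*=(p!\,\mu/L)^{1/(p-1)}$, $R\ge r_*$ and $0<\varepsilon\le r_*/4$. Put
\[
U=\frac{p+1}{p-1}\Big(\frac{LR^{p-1}}{p!\,\mu}\Big)^{2/(p+1)}.
\]
Then, with an absolute constant $C$,
\[
-C\le N(\varepsilon)-U-\log_p\log\frac{r_*}{\varepsilon}\le C\log(1+U).
\]
\end{enumerate}
\end{thm}

\begin{proof}
For an $N$-chain $a$ with $\|a\|\le R$, write $X_k=\sum_{j>k}a_j^2$.

(i) Take $a_j=R\sqrt{1-\theta^2}\,\theta^{j-1}$ for $j\le N$, and $a_{N+1}=R\theta^N$. Then $X_k=R^2\theta^{2k}$ for $0\le k\le N$, and \eqref{chain} follows from \eqref{theta}. This proves the lower bound. Conversely, for any chain and $1\le k\le N$,
\[
2(1-\theta^2)X_k\le2\theta a_ka_{k+1}\le\theta^2(X_{k-1}-X_k)+(X_k-X_{k+1}).
\]
That is, $X_k+X_{k+1}\le\theta^2(X_{k-1}+X_k)$. Hence $2a_{N+1}^2\le X_{N-1}+X_N\le2\theta^{2(N-1)}R^2$.

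(ii) Measure lengths in units of $r_*$, so that $\omega(t)=t^p$. Let $s=(p-1)/(p+1)\in[1/3,1)$. Then $U=R^{2s}/s$.

\emph{Upper bound.} Let $a$ be an $N$-chain with $\|a\|\le R$ and $a_{N+1}\ge\varepsilon$. For $1\le k\le N+1$ put $W_k=X_k+\frac p{p+1}a_k^2$, so that $X_k\le W_k\le X_{k-1}$. By the weighted arithmetic--geometric mean inequality, for $k\le N$,
\[
W_k-W_{k+1}=\frac{pa_k^2+a_{k+1}^2}{p+1}\ge(a_k^pa_{k+1})^{1-s}\ge W_{k+1}^{1-s}.
\]
For $u_k=W_k^s$ this gives
\begin{equation}\label{urec}
u_k\ge u_{k+1}\Big(1+\frac1{u_{k+1}}\Big)^s\ge u_{k+1}+s\Big(1-\frac1{2u_{k+1}}\Big).
\end{equation}
Let $M$ be the number of indices with $W_k\ge1$. By \eqref{urec}, $u_{M-i}\ge1+si/2$ for $0\le i<M$. Since $u_1\le sU$, we get $M\le1+2U$. Summing \eqref{urec} now gives
\[
M-1\le U+\sum_{i=0}^{M-2}\frac1{2+i/3}=U+O(\log(1+U)).
\]
Next, \eqref{chain} and $a_{k+1}\le\sqrt{X_k}$ imply $X_k\le(X_{k-1}-X_k)^p$. If $N\ge M+2$, then $X_{M+1}<1$, so $X_{M+2}\le1/2$ and
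\[
\varepsilon^2\le X_N\le2^{-p^{N-M-2}} .
\]
In all cases $N\le M+\log_p\log(1/\varepsilon)+O(1)$.

\emph{Lower bound.} We build a chain backwards. We need positive numbers $b_0=\varepsilon,b_1,\dots$ such that
\begin{equation}\label{back}
S_i:=b_0^2+\dots+b_i^2\le b_{i+1}^pb_i .
\end{equation}
Set $b_{i+1}=(2b_i)^{1/p}$ up to the first index $M'$ with $b_{M'}>1/4$. In this range $b_{i+1}\ge2b_i$, so $S_i\le\frac43b_i^2$ and \eqref{back} holds for $i<M'$. Also $b_{M'}\le1$. From $2/b_{i+1}\ge(2/b_i)^{1/p}$ we get $M'\ge\log_p\log(1/\varepsilon)-O(1)$.

Let $\Sigma(x)=(11+sx)^{1/s}$, which satisfies $\Sigma'=\Sigma^{1-s}$. For $i\ge1$ define $b_{M'+i}$ by $S_{M'+i}=\Sigma(i)$. Then $b_{M'+1}\ge3$, so \eqref{back} holds at the index $M'$. For $i\ge1$,
\[
b_{M'+i+1}^2=\int_0^1\Sigma'(i+x)\,dx,\qquad b_{M'+i}^2\ge\int_0^1\Sigma'(i-x)\,dx .
\]
Since $(1+z)^p(1-z)\ge1$ for $0\le z\le1/2$, H\"older's inequality gives
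\[
\big(b_{M'+i+1}^p\,b_{M'+i}\big)^{1-s}\ge\int_0^1\big(\Sigma'(i+x)^p\,\Sigma'(i-x)\big)^{1/(p+1)}dx\ge\Sigma'(i)=S_{M'+i}^{1-s}.
\]
Thus \eqref{back} holds for all indices, and $(b_n,\dots,b_0)$ is an $n$-chain for every $n$. Its norm is at most $R$ if $n=M'-1$, or if $n=M'+i$ with $1\le i\le U-33$. Hence $E_n\ge\varepsilon$ for some $n\ge M'+U-35$, and $N(\varepsilon)>n$.
\end{proof}

\begin{remark}
For mixed and inverse mixed problems with $p=1$, these results determine what the order of the recurrence can contribute. The point $w_{N-1}-y_{N-1}$ of \eqref{twostep} uses $N$ calls and has error at most $\theta^{N-1}R$. So this two-step recurrence is minimax optimal up to one call, for all $N$ at once.

The third-order discretization in \cite{Nam} computes $w(k+3)$ from the three preceding iterates and $\Psi(w(k))$. Started from $w(0)=w(1)=w(2)=w_0$, it produces $w(3N)$ in $N$ rounds. Under Assumption \ref{aM} its worst-case rate per step is therefore no better than $\theta^{1/3}$, whatever its coefficients.

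The order of the oracle does matter. The leading term $U$ equals $3(LR/(2\mu))^{2/3}$ for $p=2$ and $2(LR^2/(6\mu))^{1/2}$ for $p=3$, where $L$ is the smoothness constant of the corresponding order.
\end{remark}

\begin{remark}
The hard problems for Assumption \ref{aM} in Theorem \ref{lower} have $h=0$. Hence Corollary \ref{main} also holds for classical variational inequalities on compact convex sets under a strong Minty condition.

Two cases are not settled here. For the GIMVI under Assumption \ref{aG} with $p=1$, we have proved only the upper bound $\mathcal E_N\le E_N$. In addition, the operator \eqref{hard} is not monotone. For strongly monotone problems, including those satisfying the standing hypotheses of \cite{Nam}, our upper bounds apply, but we make no claim that they are exact.
\end{remark}

\end{document}
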